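\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\bone}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{An Elementary Proof of the Existence Theorem for Networked Cournot Competition with a Market Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the electricity market of Bose, Cai, Low and Wierman, in which each node has a linear demand and one Cournot generator with quadratic cost, and a market maker moves power between the nodes. Their main theorem says that a Generalized Nash Equilibrium (GNE) exists if the market maker maximizes social welfare or residual social welfare, and can fail to exist if it maximizes consumer surplus. We give a short proof of the whole theorem. Both existence claims follow by maximizing a continuous function over one explicit polytope, with no fixed-point theorem and no appeal to concavity of the market maker's payoff. Non-existence follows from one identity for two identical nodes.
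\end{abstract}

\section{Introduction}

In a wholesale electricity market, generators decide how much power to produce and a market maker decides where it is consumed. The two decisions interact through prices. They also interact through feasibility, because a node cannot export more than it generates. The options of the market maker therefore change with the actions of the other players, and the appropriate solution concept is the Generalized Nash Equilibrium (GNE).

Bose, Cai, Low and Wierman~\cite{bclw} showed that, with linear demands and quadratic costs, the existence of a GNE depends on the objective of the market maker. Their existence proof applies Debreu's theorem~\cite{debreu}, which rests on a fixed-point theorem. To apply it, one has to bound the strategies of all players and verify that the market maker's strategy set is upper and lower semicontinuous in the production quantities. Their non-existence proof classifies the equilibria of a family of 2-node networks, and only some of the cases are written out.

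\emph{The aim of this paper is to prove their theorem by elementary means.} Apart from algebra, we need only the fact that a continuous function on a nonempty compact set has a maximum.

\subsection{Contributions of this paper}

We simplify both halves of~\cite[Theorem~1]{bclw}, with no added assumptions.

For existence, we observe that each node has a fixed \emph{export limit}: the export level at which its generator's best response is to produce exactly the exported amount. While exports respect this limit, the best response covers the exports and does not itself exceed the limit. We may therefore replace the moving strategy set by a fixed polytope. A single maximization over that polytope then gives a GNE, by the same argument for social welfare and for residual social welfare. Flat demand curves and infinite line capacities need no separate treatment.

For non-existence, we take two identical nodes joined by a line of small capacity. The market maker then wants to send power to the node that produces more, while the generator at the receiving node wants to produce less than the other one. One identity shows that these wishes are incompatible.

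The entire proof is in Section~\ref{sec:exist}. For completeness, we also recover the other two results of~\cite{bclw}, on flow directions and on an asymmetric family without equilibrium, both for 2-node networks. Neither is used in the main proof.

\subsection{Related literature}

Two lines of work are close to our argument.

\emph{Potential functions:} Cournot competition with linear demand has a potential~\cite{slade,monderer}, as does its extension to bipartite networks of firms and markets~\cite{abolhassani}. The closest work to ours is that of Cai, Bose and Wierman~\cite{cbw}, who give a potential for games with a market maker. For social welfare, our function $\Phi$ in~\eqref{eq:phi} is their potential, and the idea of maximizing it is theirs. Their model, however, omits the constraint that demand be non-negative, which is what makes the game in~\cite{bclw} a generalized one. Their potential theorem also excludes residual social welfare, for which they use Rosen's existence theorem~\cite{rosen}. Como, Fagnani, Massai and Vanelli~\cite{como} extend the potential to firms that sell in several markets. They too allow negative demand, and give sufficient conditions under which it does not occur at equilibrium. An example at the end of Section~\ref{sec:exist} shows that maximizing the potential can fail to give a GNE, whether the demand constraint is dropped or imposed.

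\emph{Generalized games:} Harker~\cite{harker} noted that a moving constraint set $S(x)$ can be replaced by a fixed set $K$ when $x\in S(x)\subseteq K$ for all $x\in K$, and used this to pass from quasi-variational to variational inequalities. Our relation~\eqref{eq:sandwich} follows that pattern. What we add is the explicit set $K$ for which it holds once the generators play best responses.

That a convex objective can destroy equilibrium, by making the market maker's choice jump, is explained in~\cite{bclw}; further examples without equilibrium appear in~\cite{cbw}. Our contribution on this point is only a short verification. The proofs below do not invoke any of the cited results.

\section{Problem Formulation}
\label{sec:formulation}

We recall the model of~\cite{bclw}. Inequalities and absolute values of vectors are taken entrywise, and $\bone$ is the all-ones vector.

\subsection{Network model}

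There are $n$ nodes and $\ell$ lines. Generator $G_k$ at node $k$ produces $q_k\geq 0$ at cost $c_kq_k^2$. The market maker chooses the net import $r_k$ of each node. Node $k$ then consumes $d_k:=q_k+r_k$ at the price $p_k(d_k):=a_k-b_kd_k$. The parameters satisfy
\[
a_k>0,\qquad b_k\geq 0,\qquad c_k>0.
\]
Given $q$, the market maker must choose $r$ from
\[
S^M(q):=\{r\in\mathbb{R}^n : q+r\geq 0,\ |Hr|\leq f,\ \bone^\top r=0\},
\]
where $H\in\mathbb{R}^{\ell\times n}$ is the shift-factor matrix and $f\in[0,\infty]^\ell$ lists the line capacities. (The feasibility assumption in~\cite{bclw} amounts to $f\geq0$.) In the \emph{2-node network} there is one line, and $S^M(q)$ consists of the vectors $(s,-s)$ with $-q_1\leq s\leq q_2$ and $|s|\leq f$.

\subsection{Generator profit}

Generator $G_k$ earns
\begin{align*}
\pi^G_k(q,r)&:=q_kp_k(d_k)-c_kq_k^2\\
&\phantom{:}=(a_k-b_kr_k)q_k-(b_k+c_k)q_k^2.
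\end{align*}
The unique maximizer of this quadratic over $q_k\geq0$ is
\begin{equation}
\label{eq:g}
g_k(r_k):=\max\left\{0,\ \frac{a_k-b_kr_k}{2(b_k+c_k)}\right\}.
\end{equation}
We write $g(r):=(g_1(r_1),\ldots,g_n(r_n))$.

\subsection{Market maker objectives}

Let $u_k(d):=\int_0^d p_k(w)\,dw=a_kd-b_kd^2/2$. The market maker's payoff $\pi^M$ is the social welfare, the residual social welfare, or the consumer surplus:
\begin{align*}
W_{soc}(q,r)&:=\textstyle\sum_k\big(u_k(d_k)-c_kq_k^2\big),\\
W_{res}(q,r)&:=\textstyle\sum_k\big(u_k(d_k)-q_kp_k(d_k)\big),\\
W_{con}(q,r)&:=\textstyle\sum_k\big(u_k(d_k)-d_kp_k(d_k)\big).
\end{align*}
Expanding the definitions gives
\begin{align}
W_{res}&=\textstyle\sum_k\big(a_kr_k-\tfrac12b_kr_k^2+\tfrac12b_kq_k^2\big),\label{eq:res}\\
W_{soc}&=W_{res}+\textstyle\sum_k\pi^G_k,\label{eq:soc}\\
W_{con}&=\textstyle\sum_k\tfrac12b_kd_k^2.\label{eq:con}
\end{align}

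\subsection{Competitive model}

All players move at once. A profile $(q^*,r^*)$ is a GNE if every player's action is feasible and optimal given the others, that is, if:
\begin{enumerate}
\item[(i)] $q^*=g(r^*)$;
\item[(ii)] $r^*\in S^M(q^*)$;
\item[(iii)] $\pi^M(q^*,r)\leq\pi^M(q^*,r^*)$ for all $r\in S^M(q^*)$.
\end{enumerate}
The constraint $q+r\geq0$ binds only the market maker. A generator may deviate to any $q_k\geq0$.

\section{Existence of equilibrium}
\label{sec:exist}

We now state and prove~\cite[Theorem~1]{bclw}.

\begin{theorem}
\label{thm:exist}
Every market of Section~\ref{sec:formulation} has a GNE for $\pi^M=W_{soc}$ and for $\pi^M=W_{res}$. Some such market has no GNE for $\pi^M=W_{con}$.
\end{theorem}

The proof is built on the export limits
\[
m_k:=\frac{a_k}{b_k+2c_k},
\]
which are chosen so that $g_k(-m_k)=m_k$.

\begin{IEEEproof}
\emph{Case 1: $\pi^M=W_{soc}$ or $W_{res}$.}
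Let $K:=S^M(m)$. This set contains $0$ and is closed. It is bounded because its coordinates are bounded below and sum to zero.

If $r_k\geq-m_k$, then
\[
-r_k\ \leq\ \frac{a_k-b_kr_k}{2(b_k+c_k)}\ \leq\ g_k(r_k)\ \leq\ g_k(-m_k)=m_k.
\]
The first inequality is a rearrangement of $r_k\geq-m_k$, and the last holds because $g_k$ is non-increasing. Hence
\begin{equation}
\label{eq:sandwich}
r\in S^M(g(r))\subseteq K\qquad\text{for all }r\in K.
\end{equation}

Put $\theta=1$ for $W_{soc}$ and $\theta=0$ for $W_{res}$, and let
\begin{equation}
\label{eq:phi}
\Phi(q,r):=\sum_k\Big(a_kr_k-\tfrac12b_kr_k^2+\theta\,\pi^G_k(q,r)\Big).
\end{equation}
Choose $r^*$ to maximize the continuous function $\Phi(g(r),r)$ over $K$, and set $q^*:=g(r^*)$. Then (i) holds by definition and (ii) holds by~\eqref{eq:sandwich}. Any $r\in S^M(q^*)$ lies in $K$ by~\eqref{eq:sandwich}, so
\[
\Phi(q^*,r)\ \leq\ \Phi(g(r),r)\ \leq\ \Phi(q^*,r^*).
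\]
The first inequality holds because $g(r)$ maximizes every profit given $r$, and the second by the choice of $r^*$. By~\eqref{eq:res} and~\eqref{eq:soc}, the difference $\pi^M-\Phi=\sum_k\frac12b_kq_k^2$ does not depend on $r$. This proves (iii).

\emph{Case 2: $\pi^M=W_{con}$.}
Take the 2-node network with $a_k=5$, $b_k=c_k=1$ and $f=1$. Suppose that $(q,(t,-t))$ is a GNE. Then $|t|\leq1$, and~\eqref{eq:g} gives
\[
q_1=\frac{5-t}{4}\geq1,\qquad q_2=\frac{5+t}{4}\geq1.
\]
So the market maker may choose any flow $s\in[-1,1]$, and by~\eqref{eq:con} it receives
\[
\frac{(q_1+s)^2+(q_2-s)^2}{2}=\frac{25}{16}+\Big(s-\frac t4\Big)^2.
\]
The choice $s=t$ is within $3/4$ of $t/4$, whereas one of $s=\pm1$ is at distance at least $1$ from $t/4$. This contradicts (iii).
\end{IEEEproof}

Case 1 uses very little about the model. It applies unchanged to the payoff $W_{res}+\theta\sum_k\pi^G_k$ for any $\theta\geq0$. It also applies if $\{r:|Hr|\leq f\}$ is replaced by any closed set containing $0$, convex or not.

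To see why the export limits matter, take $\pi^M=W_{soc}$ and two nodes with $a=(3,10)$, $b_k=c_k=1$ and $f=4$. The potential is the strictly concave function $\Phi=\sum_k(a_kd_k-\frac12d_k^2-\frac32q_k^2)$. If we drop the constraint $d\geq0$, its maximizer is $q=(\frac{13}{8},\frac{13}{8})$, $r=(-\frac72,\frac72)$, which violates (ii). If we impose $d\geq0$, its maximizer is $q=(2,2)$, $r=(-2,2)$, which violates (i) because $g_1(-2)=\frac54$. Our construction stops at the export limit $m_1=1$ and gives the GNE $q^*=(1,\frac94)$, $r^*=(-1,1)$.

\section{Regulatory objectives and market outcomes}
\label{sec:outcomes}

The remaining results of~\cite{bclw} concern the 2-node network with
\begin{equation}
\label{eq:family}
a_1=a_2=a,\qquad c_1=c_2=c,\qquad b_1>b_2>0.
\end{equation}
They are Theorem~2 and Lemma~1 of that paper, where $b_1\leq3b_2$ is also assumed. The first says that the objective decides which way power flows.

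\begin{theorem}
\label{thm:flow}
Assume~\eqref{eq:family} and $f=\infty$. Each of the three objectives admits a GNE. At every GNE:
\begin{enumerate}
\item[(a)] $r_1^*<0$ under $W_{soc}$;
\item[(b)] $r_1^*=0$ under $W_{res}$;
\item[(c)] $r_1^*=m_2>0$ under $W_{con}$.
\end{enumerate}
\end{theorem}

The second shows that non-existence does not require identical nodes. Define
\begin{align*}
N&:=b_2(b_1+b_2)+(3b_2-b_1)c,\\
D&:=b_1b_2(b_1+b_2)+b_1(b_1+5b_2)c+2(b_1+b_2)c^2.
\end{align*}

\begin{proposition}
\label{prop:family}
Assume~\eqref{eq:family} and $\pi^M=W_{con}$. The market has no GNE when
\[
\frac{a}{3b_1+2c}<f<\min\left\{m_2,\ \frac{a}{b_1},\ \frac{aN}{D}\right\}.
\]
\end{proposition}

Both proofs are in the Appendix.

\section{Conclusion and future work}

Once the generators play best responses, the requirement of non-negative demand becomes a fixed export limit at each node. This reduces the existence claims of~\cite{bclw} to a maximization over a polytope, and a symmetric example settles non-existence. Our argument relies on linear demand through~\eqref{eq:res}, which separates $q$ from $r$. We do not address whether an equally direct construction exists for nonlinear demand.

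\appendix

Assume~\eqref{eq:family}. At a GNE $(q,(t,-t))$ we have $q_1=g_1(t)$ and $q_2=g_2(-t)$. Put
\[
\sigma:=\frac{b_2q_2-b_1q_1}{b_1+b_2}\in[-q_1,q_2].
\]
Up to a positive factor and terms free of $s$, the payoffs $W_{soc}$, $W_{res}$ and $W_{con}$ at $(q,(s,-s))$ are, respectively,
\[
-(s-\sigma)^2,\qquad -s^2,\qquad (s-\sigma)^2.
\]
By~\eqref{eq:g}, the map $x\mapsto x+g_k(x)$ is strictly increasing, and
\begin{equation}
\label{eq:zero}
b_1g_1(0)=\frac{ab_1}{2(b_1+c)}>\frac{ab_2}{2(b_2+c)}=b_2g_2(0).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:flow}:}

The market maker chooses $s\in[-q_1,q_2]$. Existence in (a) and (b) is given by Theorem~\ref{thm:exist}.

\emph{Case (a).} Here $t=\sigma$, that is, $b_1(q_1+t)=b_2(q_2-t)$. If $t\geq0$, the left side is at least $b_1g_1(0)$ and the right side is at most $b_2g_2(0)$, contradicting~\eqref{eq:zero}.

\emph{Case (b).} The only maximizer of $-s^2$ is $s=0$.

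\emph{Case (c).} For $d\geq0$ we have $b_1d_1^2+b_2d_2^2\leq b_1(d_1+d_2)^2$, with equality exactly when $d_2=0$. Since $d_1+d_2$ does not depend on $s$, the only best response is $s=q_2$. The equilibrium flows are therefore the solutions of $t=g_2(-t)$. One solution is $t=m_2$, and it is unique because $x+g_2(x)$ is strictly increasing. $\hfill\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:family}:}

Suppose that $(q,(t,-t))$ is a GNE. If $q_2\leq f$, then $s=q_2$ is feasible, and the argument of Case (c) gives $t=m_2>f$, which is impossible. So the feasible flows form the interval $[L,f]$, where $L:=-\min\{q_1,f\}$. As $t$ maximizes $(s-\sigma)^2$, it is an endpoint. The endpoints are compared by
\begin{equation}
\label{eq:ends}
(f-\sigma)^2-(L-\sigma)^2=(f-L)(f+L-2\sigma).
\end{equation}
If $t=L\leq0$, then $b_1q_1\geq b_1g_1(0)>b_2g_2(0)\geq b_2q_2$. Thus $\sigma<0$ and~\eqref{eq:ends} is positive, a contradiction.

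Hence $t=f$. Since $a/(3b_1+2c)<f<a/b_1$,
\[
q_1=\frac{a-b_1f}{2(b_1+c)}<f,\qquad q_2=\frac{a+b_2f}{2(b_2+c)}.
\]
So $L=-q_1$, and optimality of $f$ in~\eqref{eq:ends} requires $f-q_1\geq2\sigma$, or
\[
(b_1+b_2)f+(b_1-b_2)q_1-2b_2q_2\geq0.
\]
Multiplying by $2(b_1+c)(b_2+c)$ turns this into $Df-aN\geq0$, which contradicts $f<aN/D$. $\hfill\blacksquare$

\end{document}
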